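# Worst-Case Conservatism and Minimal Size of Sum-of-Squares Robust Counterparts for Input-Affine Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lie constraint of an input-affine system can be certified one input at a time, which for a polytopic input set requires one sum-of-squares constraint per vertex. It can also be certified through the robust counterpart of a semidefinite description of the input set, which is often far smaller. This work asks which descriptions lose nothing at finite degree, and how small they can be. Descriptions are assumed to be constant and strictly feasible, and the time-state domain is assumed to have at least two variables and a strictly feasible point.

We prove that a robust counterpart reproduces every input-by-input certificate if and only if its lifted set carries affine barycentric coordinates for the input. The least size of such a description is exactly the number of vertices, and none exists unless the input set is a polytope. When the input set may be inflated, the least size is governed by polytopic approximation, and we determine its exponential rate for boxes and balls. The proofs rest on one bivariate test polynomial for each polytope. This polynomial also yields a four-state peak estimation problem that the vertex program solves exactly, and that no smaller description solves exactly at any degree.

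## 1 Introduction

This paper concerns polynomial dynamics that are affine in an input $w(t)$,

$$\dot x=f(t,x,w)=f_0(t,x)+\sum_{\ell=1}^L w_\ell f_\ell(t,x),\qquad w(t)\in W, \tag{1}$$

where $W\subset\mathbb R^L$ is compact and convex. Peak, distance and reachable set estimation each search for an auxiliary function $v$ obeying the Lie constraint

$$-\mathcal L_fv=-\partial_tv-f\cdot\nabla_xv\ge0\qquad\text{on }[0,T]\times X\times W. \tag{2}$$

There are two ways to remove $w$ from a sum-of-squares tightening of (2). The vertex decomposition certifies (2) separately at each vertex of a polytope $W$. The method of Miller and Sznaier [1], which extends a construction for boxes [2], writes $W$ as the projection of a linear matrix inequality and attaches a sum-of-squares multiplier to that inequality. Their data-driven Flow example has 33 faces and 7534 vertices, and their robust counterpart uses 34 constraints in place of 7534.

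Strict inequalities admit such multipliers at a sufficiently high degree [1]. Wang [3] proves a Positivstellensatz that also allows state-dependent descriptions. These results take the description as given, and they do not compare the two decompositions at a fixed degree. A set has many descriptions, however, since lifting variables and redundant semidefinite blocks can always be added. We therefore ask:

> *How small can a description of $W$ be if its robust counterpart is to be as strong as the vertex decomposition?*

For the polytope of the Flow example the answer is exactly 7534. The comparison is made over all polynomial systems on the given domain, and lifting variables and matrix blocks save nothing.

The closest earlier results concern tensor products of cones. For a facial description, the two decompositions are the minimal and maximal tensor products of a polyhedral cone with a cone of sums of squares. These products differ unless one factor is simplicial [4]. The case of quadratic forms belongs to the theory of the matrix cube and of operator systems [5, 6, 7], and a related criterion governs affine recourse in two-stage linear programs [8]. Our barycentric condition is the *entanglement-breaking* property, which characterizes the maps that send the maximal product into the minimal one for *every* partner cone [9, Section 4]. We show that sums of squares in two variables already suffice as partners, even when matrix-valued multipliers are allowed.

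Ordinary extension complexity [10] does not answer the question, since a regular polygon with $2^k$ vertices has a lifted description of size $O(k)$ [11]. Lower bounds for general semidefinite formulations [12], now exponential [13], apply to particular combinatorial families. Our bounds are restricted to robust counterparts, but they apply to every input set and are exact in the lossless case.

The contributions of this paper, under the assumptions of Section 2, are:

- A necessary and sufficient condition for a robust counterpart to reproduce all input-by-input certificates over $W$, or over a larger set.
- The exact minimal size of a lossless description, and two-sided bounds when $W$ may be inflated.
- For each polytope, one peak estimation problem on which every description smaller than the vertex description is inexact at every degree.
- Sharp size exponents for boxes and balls, and exact inflation factors for the standard descriptions of boxes, ellipsoids and elliptopes.

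All of these are worst-case statements. They do not assert that the particular bounds computed in [1] could be improved.

Section 2 fixes notation and the two cones of certificates. Section 3 proves the characterization, and Section 4 derives the size bounds. Section 5 treats peak estimation, Section 6 gives examples, and Section 7 concludes. The two longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Acronyms and Notation

We abbreviate positive semidefinite by PSD and sum of squares by SOS. The real symmetric $q\times q$ matrices form $\mathbb S^q$, with pairing $\langle A,B\rangle=\operatorname{Tr}(AB)$. An SOS matrix is a polynomial matrix of the form $G^TG$, where $G$ may have any number of rows.

Time and state are collected in one variable $y\in Y$. The following assumptions hold throughout.

- **A1.** The set $W\subset\mathbb R^L$, $L\ge1$, is compact and convex, with $0$ in its interior.
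- **A2.** The domain is $Y=\{y\in\mathbb R^{n_y}\mid g_1(y)\ge0,\dots,g_J(y)\ge0\}$ with $n_y\ge2$, and the polynomials $g_j$ are all positive at some point $y^0$.

Time and a single state already give $n_y=2$. With $g_0=1$, the cone $\Sigma^q_d[Y]$ consists of the sums $\sum_{j=0}^J g_jS_j$ in which each $S_j$ is a $q\times q$ SOS matrix and $\deg(g_jS_j)\le2d$. The superscript is omitted when $q=1$.

### 2.2 Descriptions

**Definition 2.1.** A *description* of $W$ of *size* $q$ is a pencil with constant coefficients,

$$\mathcal A(w,\lambda)=A_0+\sum_\ell w_\ell A_\ell+\sum_k\lambda_kA'_k\in\mathbb S^q,$$

that is positive definite at some point $\xi^0=(w^0,\lambda^0)$, and whose *lifted set* $\mathcal S=\{(w,\lambda)\mid\mathcal A(w,\lambda)\succeq0\}$ has a $w$-projection containing $W$. The description is *exact* if this projection equals $W$.

Several constraints are combined block-diagonally, so $q$ is the sum of the block sizes. Allowing inexact descriptions only strengthens our lower bounds.

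Let $P\supseteq W$ be a polytope with vertices $w^1,\dots,w^N$. On the affine space $\{\theta\in\mathbb R^N\mid\sum_i\theta_i=1\}$, complete $w=\sum_i\theta_iw^i$ to affine coordinates $(w,\lambda)$. The pencil $\operatorname{diag}(\theta)$ is the *vertex description* associated with $P$, and it has size $N$.

### 2.3 Robust Counterparts and Vertex Certificates

The symbol $b(y,w)$ always denotes a polynomial that is affine in $w$, and degrees refer to $y$. Every such polynomial occurs in (2): take $v=x_1$ and $\dot x_1=-b$.

For a compact convex set $W'$ and a description $\mathcal A$, define

$$\begin{aligned}
\mathcal V_d(W')&=\{b\mid b(\cdot,w)\in\Sigma_d[Y]\ \text{ for all }w\in W'\},\\
\mathcal R_d(\mathcal A)&=\{b\mid b(y,w)\equiv\sigma(y)+\langle\zeta(y),\mathcal A(w,\lambda)\rangle,\ \ \sigma\in\Sigma_d[Y],\ \zeta\in\Sigma_d^q[Y]\}.
\end{aligned}$$

For a polytope, membership in $\mathcal V_d$ need only be checked at the vertices. Matching the coefficients of $1$, $w_\ell$ and $\lambda_k$ in $\mathcal R_d$ gives the SOS robust counterpart of [1, Section 4].

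With $\hat{\mathcal A}=\operatorname{diag}(1,\mathcal A)$, membership in $\mathcal R_d(\mathcal A)$ reads

$$b=\sum_{j=0}^Jg_j\langle S_j,\hat{\mathcal A}\rangle,\qquad S_j\text{ an SOS matrix},\quad\deg(g_jS_j)\le2d. \tag{3}$$

A *global certificate* for $b$ is an identity $b=\langle S,\hat{\mathcal A}\rangle$ with one SOS matrix $S$ of any degree.

**Lemma 2.2.** Let $\mathcal A$ be a description of $W$.

1. Every affine function that is nonnegative on $\mathcal S$ equals $z+\langle Z,\mathcal A\rangle$ for some $z\ge0$ and $Z\succeq0$.
2. The inclusion $\mathcal R_d(\mathcal A)\subseteq\mathcal V_d(W)$ holds.
3. The cones $\Sigma_d[Y]$ and $\mathcal R_d(\mathcal A)$ are closed.

*Proof.* Part 1 is semidefinite duality under strict feasibility. For part 2, evaluate (3) at a point of $\mathcal S$ above $w$.

For part 3, consider a sequence of SOS matrices of bounded degree that is uniformly bounded on a ball. Integrating their traces over the ball bounds their Gram matrices, so a subsequence converges to an SOS matrix. For a convergent sequence in $\mathcal R_d(\mathcal A)$, evaluating (3) at $\xi^0$ bounds every $S_j$ on a small ball around $y^0$. We may therefore pass to the limit in (3). The same argument applies to $\Sigma_d[Y]$. ∎

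## 3 Conservatism of the Decomposed Lie Constraint

This section determines when the inclusion in Lemma 2.2 can be reversed, possibly after enlarging $W$.

### 3.1 Characterization

**Definition 3.1.** A description is *barycentric over* $W'$ if there are finitely many points $w^i\in W'$ and affine functions $\theta_i(w,\lambda)$ such that

$$\theta_i\ge0\ \text{ on }\mathcal S,\qquad\sum_i\theta_i\equiv1,\qquad\sum_i\theta_i\,w^i\equiv w. \tag{4}$$

Geometrically, the projection $\mathcal S\to W'$ factors affinely through a simplex. The main result of this section is the following.

**Theorem 3.2.** Assume A1–A2. Let $\mathcal A$ be a description of $W$, and let $W'\supseteq W$ be compact and convex. The following are equivalent:

- (a) $\mathcal V_d(W')\subseteq\mathcal R_d(\mathcal A)$ for every $d$.
- (b) For every $d$ there is a $d'$ with $\mathcal V_d(W')\subseteq\mathcal R_{d'}(\mathcal A)$.
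- (c) $\mathcal A$ is barycentric over $W'$.

Condition (c) does not involve $Y$, and it depends on the pencil only through the set $\mathcal S$. When it fails, no increase of degree that is fixed in advance can recover all the lost certificates.

### 3.2 A Universal Test Polynomial

The main step is that a single polynomial in two variables tests all descriptions at once.

**Theorem 3.3.** Let $P\supseteq W$ be a polytope with $N$ vertices. There is a polynomial $b_P(y_1,y_2,w)$ of degree $O(N^8)$, affine and nonconstant in $w$ and depending only on $P$, such that:

1. $b_P(\cdot,w)$ is SOS for every $w\in P$.
2. Every description for which $b_P$ has a global certificate is barycentric over $P$.

*Proof.* See Appendix A. ∎

The weights $g_j$ are removed by magnifying $Y$ around $y^0$. Translate coordinates so that $y^0=0$.

**Lemma 3.4.** Let $b$ depend only on $w$ and $\bar y=(y_1,\dots,y_k)$. If there is a $d$ such that $b(\bar y/\eta,w)\in\mathcal R_d(\mathcal A)$ for all $\eta>0$, then $b$ has a global certificate.

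*Proof.* Substituting $y=(\eta\bar y,0)$ in (3) gives

$$b(\bar y,w)=\sum_jg_j(\eta\bar y,0)\,\langle S_j^\eta(\bar y),\hat{\mathcal A}\rangle$$

with SOS matrices $S^\eta_j$ of degree at most $2d$. As $\eta\to0$, the weights converge to $g_j(0)>0$ uniformly on the unit ball. Evaluation at $\xi^0$ therefore bounds the $S_j^\eta$ on that ball. As in Lemma 2.2, they converge along a subsequence to SOS matrices $S_j$. Then $\sum_jg_j(0)S_j$ is a global certificate. ∎

*Proof of Theorem 3.2.* Assume (c), and write $\theta_i=z_i+\langle Z_i,\mathcal A\rangle$ by Lemma 2.2. Each $b\in\mathcal V_d(W')$ satisfies $b=\sum_i\theta_i\,b(\cdot,w^i)$. The multipliers

$$\sigma=\sum_iz_i\,b(\cdot,w^i),\qquad\zeta=\sum_ib(\cdot,w^i)\,Z_i$$

prove (a). Clearly (a) implies (b).

Assume (b), and let $P\supseteq W'$ be a polytope. If $2d\ge\deg b_P$, then every rescaling $b_P(y_1/\eta,y_2/\eta,w)$ lies in $\mathcal V_d(W')\subseteq\mathcal R_{d'}(\mathcal A)$. By Lemma 3.4 and Theorem 3.3, $\mathcal A$ is barycentric over $P$.

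It remains to shrink $P$ to $W'$. Let $\Theta$ be the set of affine functions that are nonnegative on $\mathcal S$ and equal to $1$ at $\xi^0$. Since $\xi^0$ is interior to $\mathcal S$, the set $\Theta$ is compact, and every affine function that is nonnegative on $\mathcal S$ is a nonnegative multiple of one of its members. Hence $\mathcal A$ is barycentric over a set $Q$ exactly when the affine map $(w,\lambda)\mapsto(1,w)$ lies in

$$\mathcal K(Q)=\operatorname{conv}\{\theta\cdot(1,w')\mid\theta\in\Theta,\ w'\in Q\}.$$

Choose polytopes $P\supseteq W'$ converging to $W'$ in Hausdorff distance. Then $\mathcal K(P)$ converges to the compact set $\mathcal K(W')$, which proves (c). ∎

**Remark 1.** The loss also affects strict inequalities. If $b\in\mathcal V_d(W')\setminus\mathcal R_{d'}(\mathcal A)$, then by closedness the same holds for $b+\epsilon$ with small $\epsilon>0$. This is consistent with [1, 3], where the multiplier degree may depend on $b$.

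**Remark 2.** The requirement $n_y\ge2$ cannot be dropped. Take $Y=\mathbb R$, let $W$ be the unit disk, and for $b=b_0+w_1b_1+w_2b_2\in\mathcal V_d(W)$ put

$$\mathcal A=\begin{bmatrix}1+w_1&w_2\\w_2&1-w_1\end{bmatrix},\qquad\zeta=\frac12\begin{bmatrix}b_0+b_1&b_2\\b_2&b_0-b_1\end{bmatrix}.$$

Then $b=\langle\zeta,\mathcal A\rangle$. The matrix $\zeta$ is PSD on $\mathbb R$, so it is an SOS matrix [14]. Thus (a) holds with $W'=W$, while (c) fails because the disk is not a polytope.

## 4 Minimal Size of a Description

For $\rho\ge1$, call a description *$\rho$-lossless* if

$$\mathcal V_d(\rho W)\subseteq\mathcal R_d(\mathcal A)\subseteq\mathcal V_d(W)\qquad\text{for every }d.$$

Its robust counterpart is then at least as strong as input-by-input certification over the inflated set $\rho W$. Let $q_W(\rho)$ be the least size of such a description. Let $N_W(\rho)$ be the least number of vertices of a polytope $P$ with $W\subseteq P\subseteq\rho W$.

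**Theorem 4.1.** Assume A1–A2.

1. If $W$ is a polytope, then $q_W(1)$ is its number of vertices. Otherwise no $1$-lossless description exists.
2. Let $1<\rho<\rho'$, and put $q=q_W(\rho)$ and $\kappa=\rho(\rho'-1)/(\rho'-\rho)$. For an absolute constant $C$,
$$q\le N_W(\rho),\qquad N_W(\rho')\le C\,L\,\kappa q\log(2\kappa q).$$

For $\rho=1+\delta$ and $\rho'=1+2\delta$ with $0<\delta\le1$, we have $\kappa\le4$. Any $(1+\delta)$-lossless description of size $q$ can thus be replaced by a $(1+2\delta)$-lossless vertex description of size $O(Lq\log 2q)$.

The proof uses a trace bound that is familiar from quantum coding and PSD rank [15, 16].

**Lemma 4.2.** If a description of size $q$ satisfies (4), then the numbers $\nu_i=\sup_{\mathcal S}\theta_i$ obey $\sum_i\nu_i\le q$.

*Proof.* Write $\theta_i=z_i+\langle Z_i,\mathcal A\rangle$. Summing shows that $\langle\sum_jZ_j,\mathcal A\rangle$ is a constant $c$. Some $\theta_i$ is nonconstant, so $\sum_jZ_j\neq0$, and evaluation at $\xi^0$ gives $c>0$. After adding $(z_i/c)\sum_jZ_j$ to $Z_i$, we may assume that every $z_i$ is zero.

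Now $Z=\sum_iZ_i$ satisfies $\langle Z,\mathcal A\rangle\equiv1$. Let $Z^+$ be its pseudoinverse. Since $0\preceq Z_i\preceq Z$, we have $Z_i\preceq\operatorname{Tr}(Z^+Z_i)\,Z$. Hence $\nu_i\le\operatorname{Tr}(Z^+Z_i)$, and these bounds sum to $\operatorname{rank}Z\le q$. ∎

We also use the $\epsilon$-net theorem [17], which was applied to polytopic approximation in [18]. It states that, for a finitely supported probability measure on $\mathbb R^L$ and $0<\epsilon\le1$, some set of at most $CL\epsilon^{-1}\log(2/\epsilon)$ support points meets every closed half-space of measure at least $\epsilon$.

*Proof of Theorem 4.1.* The vertex description of $P$ is barycentric over $P$, which gives the upper bounds on $q_W$. Conversely, by Theorem 3.2, a $\rho$-lossless description satisfies (4) with $w^i\in\rho W$.

Let $\rho=1$. Evaluate (4) at a point of $\mathcal S$ above an extreme point $w$ of $W$. Only indices with $w^i=w$ can carry weight, so $\sum_{i:\,w^i=w}\nu_i\ge1$. By Lemma 4.2, the number of extreme points is at most the size of the description. This proves part 1.

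For part 2, put $u=\rho/\rho'$, and let $a$ be any vector with $\max_{w\in W}a^Tw=1$. Evaluate (4) above a maximizer, and let $m$ be the total weight of the indices with $a^Tw^i\ge u$. Since $a^Tw^i\le\rho$ for all $i$,

$$1\le\rho m+u(1-m),\qquad\text{so}\qquad m\ge1/\kappa.$$

Give the points $w^i$ probabilities proportional to $\nu_i$. By Lemma 4.2, each half-space $\{a^Tw\ge u\}$ has probability at least $1/(\kappa q)$. Take an $\epsilon$-net with $\epsilon=1/(\kappa q)$ and multiply its points by $1/u$. Their convex hull lies in $\rho'W$. Its support function dominates that of $W$, so it contains $W$. ∎

**Remark 3.** For $\rho>1$ the vertex description of $P$ may be inexact. If $W$ has an exact description, adjoining it as a further diagonal block restores exactness and preserves (4).

## 5 Peak Estimation

In applications $v$ is a decision variable, so a robust counterpart might compensate for a lost certificate by choosing another auxiliary function. This section shows that it cannot always do so.

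Let $Y=[0,T]\times X$. The largest value of a cost $p(x)$ along trajectories in $X$ starting from $X_0$ is bounded by the following tightening [1], in which $\mathcal C_d$ is either cone of Section 2.3:

$$\inf_{\gamma,\ \deg v\le2d}\ \gamma\quad\text{subject to}\quad\gamma-v(0,\cdot)\in\Sigma_d[X_0],\quad v-p\in\Sigma_d[Y],\quad-\mathcal L_fv\in\mathcal C_d. \tag{5}$$

**Theorem 5.1.** Let $W$ be a polytope satisfying A1. There is a polynomial system (1) with four states, compact sets $X_0\subset X$, a linear cost and $T=1$, whose peak value is $0$, such that:

1. Program (5) with $\mathcal C_d=\mathcal V_d(W)$ has value $0$ for all large $d$.
2. If a description $\mathcal A$ is not barycentric over $W$, then (5) with $\mathcal C_d=\mathcal R_d(\mathcal A)$ has a strictly positive value for every $d$.

Part 2 applies to every description whose size is less than the number of vertices of $W$.

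*Proof.* See Appendix B. ∎

The system depends only on $W$, so the conclusion includes descriptions designed with knowledge of the dynamics.

## 6 Examples

### 6.1 Descriptions without Lifting Variables

Theorem 3.2 gives the exact worst-case conservatism of several standard descriptions.

**Proposition 6.1.** Assume A1–A2, and let $\mathcal A$ be an exact description with no lifting variables.

1. If $W=-W$, then $\mathcal A$ is $\rho$-lossless if and only if $\rho\ge L$.
2. If $W$ is the elliptope of $k\times k$ correlation matrices, $k\ge2$, then $\mathcal A$ is $\rho$-lossless if and only if $\rho\ge k/2$.

*Proof.* Here $\mathcal S=W$. Suppose that $-W\subseteq\alpha W$, and that (4) holds over $\rho W$ with $\theta_i=c_i+a_i^Tw$. Then $\sum_ic_i=1$ and $\sum_iw^ia_i^T=I$. Nonnegativity of $\theta_i$ at $-w^i/(\alpha\rho)\in W$ gives $a_i^Tw^i\le\alpha\rho c_i$. Taking the trace yields $\rho\ge L/\alpha$.

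In part 1, $\alpha=1$. For the converse, choose an Auerbach basis $u_\ell\in W$, whose dual basis satisfies $|a_\ell^Tw|\le1$ on $W$. The weights $(1\pm a_\ell^Tw)/(2L)$ at the points $\pm Lu_\ell$ satisfy (4).

In part 2, let $M(w)$ be the symmetric matrix with unit diagonal and off-diagonal entries $w$, so that $L=k(k-1)/2$. We may take $\alpha=k-1$, because $M(-w/(k-1))=(kI-M(w))/(k-1)\succeq0$ on $W$. For the converse, give each $\chi\in\{\pm1\}^k$ the weight $\chi^TM(w)\chi/(k2^k)$ at the point $\frac k2(\chi_i\chi_j)_{i<j}$. These weights satisfy (4). ∎

The facial decomposition of a box therefore has inflation factor exactly $L$. The $3\times3$ elliptope used in [1] has factor exactly $3/2$.

### 6.2 Boxes

Define $I(u)=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u)$. The following exponent is that of random access codes [15, 19], and the upper bound adapts the covering argument for those codes.

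**Proposition 6.2.** Let $W=[-1,1]^L$, assume A2, and fix $\rho>1$. As $L\to\infty$,

$$L\,I(1/\rho)\ \le\ \ln q_W(\rho)\ \le\ L\,I(1/\rho)+O(\log L).$$

The lower bound holds for every $L$.

*Proof.* Evaluate (4) above a vertex $w\in\{\pm1\}^L$. For $\tau\ge0$, Jensen's inequality gives

$$e^{\tau L/\rho}\le\sum_i\nu_i\,e^{\tau w^Tw^i/\rho}.$$

Averaging over $w$ and using Lemma 4.2 yields $e^{\tau L/\rho}\le q\cosh^L\tau$. Optimizing $\tau$ proves the lower bound.

For the upper bound, let $r=\lfloor(1-1/\rho)L/2\rfloor-1$, and draw $N=\lceil2L^42^L/\binom Lr\rceil$ independent uniform sign vectors. Fix a vertex $w$. Except with probability $e^{-L^4/4}$, at least $L^4$ samples lie at Hamming distance $r$ from $w$. Conditionally, these samples are independent and have mean $(1-2r/L)w$, where $1-2r/L\ge1/\rho+2/L$. By Hoeffding's inequality, their average $\bar u$ satisfies $w_\ell\bar u_\ell\ge1/\rho$ for all $\ell$, except with probability $Le^{-2L^2}$.

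For large $L$, a union bound gives one sample set that works for every vertex $w$. Its convex hull has support function at least $\|\cdot\|_1/\rho$, so $N_W(\rho)\le N$. Stirling's formula gives $\ln N=L\,I(1/\rho)+O(\log L)$. ∎

Since $I(u)\ge u^2/2$, a description of size $q$ has inflation factor at least $\sqrt{L/(2\ln q)}$.

A few redundant constraints come close to this limit. Let $L$ be a power of two, and let $h_1,\dots,h_L$ be the rows of a Hadamard matrix. Each $w\in W$ equals $\sum_kc_kh_k$ with $\|c\|_1\le\sqrt L\,\|c\|_2\le\sqrt L$. Hence $P=\operatorname{conv}\{\pm\sqrt L\,h_k\}$ lies between $W$ and $\sqrt L\,W$. Adjoining its vertex description to the $2L$ faces doubles the size and lowers the inflation factor from $L$ to at most $\sqrt L$.

### 6.3 Euclidean Balls

Let $W$ be the unit ball and fix $\rho>1$. Then $N_W(\rho)$ is the least number of caps of angular radius $\arccos(1/\rho)$ that cover the sphere. This number is $(1-\rho^{-2})^{-L/2+o(L)}$ [20]. Applying Theorem 4.1 as $L\to\infty$ and then letting $\rho'\downarrow\rho$ gives

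$$\ln q_W(\rho)=-\tfrac L2\ln(1-\rho^{-2})+o(L).$$

By contrast, the ball has an exact description of size $L+1$.

## 7 Conclusion

This work determined when the SOS robust counterpart of a constant, strictly feasible description is as strong as input-by-input certification. On a strictly feasible domain with at least two variables, this happens exactly when the lifted set carries affine barycentric coordinates. The vertex description is consequently a smallest lossless description, and polytopic approximation controls the size of nearly lossless ones.

The test polynomial has high degree. The minimal size when both the degree and the number of states are small remains open, as does the minimal size for polytopes on a one-dimensional domain.

## Appendix A. Construction of the Test Polynomial

This appendix proves Theorem 3.3. We first build a quartic in many variables that is only quadratic along a rigid configuration of lines. We then transfer the configuration to a planar grid. Restricting SOS factors through real zeros and growth goes back to Hilbert, and encoding linear relations by collinear points goes back to von Staudt.

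### A.1 A Quartic with Vertex Certificates

Let $w^1,\dots,w^N$ be the vertices of $P$, and note that $N\ge L+1$. Choose a basis $\varphi_0,\dots,\varphi_L$ of the affine functions on $\mathbb R^L$, each positive on $P$.

Choose a list $\mathcal E$ of at most $2N$ vectors $\chi\in\{\pm1\}^N$ whose uniform averages satisfy

$$\mathbb E\,\chi_i=0,\qquad\mathbb E\,\chi_i\chi_j=0\quad(i\ne j). \tag{6}$$

For example, restrict the rows of a Sylvester–Hadamard matrix of order in $(N,2N]$ to $N$ nonconstant columns.

Index the coordinates of $\mathbb R^M$, where $M=(L+1)|\mathcal E|\le2N^2$, by pairs $a=(\ell,\chi)$. Write $e_a$ for the standard basis, and define $u_1,\dots,u_N\in\mathbb R^M$ by

$$u_i^Te_{(\ell,\chi)}=\chi_i\sqrt{\varphi_\ell(w^i)}.$$

The variable of the quartic is $s=(s_1,\dots,s_N)$ with $s_i\in\mathbb R^{1+M}$. Evaluation at the vertices is an injective linear map from affine functions to $\mathbb R^N$. Fix a linear left inverse, and let $\beta(s,\cdot)$ be the affine function that it assigns to $(\|s_1\|^2,\dots,\|s_N\|^2)$. Define

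$$r_i(s)=\beta(s,w^i)-\|s_i\|^2,\qquad B(s,w)=1+\beta(s,w)+\sum_jr_j(s)^2.$$

Both $\beta$ and the $r_i$ are quadratic forms in $s$. At each vertex,

$$B(s,w^i)=\|s_i\|^2+\left(r_i+\tfrac12\right)^2+\tfrac34+\sum_{j\ne i}r_j^2 \tag{7}$$

is SOS.

Let $\mathcal Z$ be the common zero set of the $r_i$. Equivalently, $s\in\mathcal Z$ when the numbers $\|s_i\|^2$ are the vertex values of an affine function. That function is then $\beta(s,\cdot)$, and $B=1+\beta$ on $\mathcal Z$.

### A.2 A Rigid Configuration of Lines

Fix $\omega>\max_i\|u_i\|^2$, and put $U_i=(\omega I-u_iu_i^T)^{1/2}\succ0$. For $c\in\mathbb R^M$ and $\tau\in\mathbb R$, define the point $\Psi(c,\tau)$ by

$$\Psi(c,\tau)_i=(u_i^Tc,\ \tau U_ic).$$

Its blocks have squared norms

$$\|\Psi(c,\tau)_i\|^2=(1-\tau^2)(u_i^Tc)^2+\tau^2\omega\|c\|^2.$$

Let $\mathcal N=\{c\mid u_i^Tc=0\text{ for all }i\}$. The last formula shows that $\Psi(c,\tau)\in\mathcal Z$ in each of three cases: $\tau=\pm1$, $c=e_a$, or $c\in\mathcal N$. The points $s^a=\Psi(e_a,0)$ satisfy

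$$B(s^{(\ell,\chi)},w)=1+\varphi_\ell(w),\qquad\text{while}\qquad B(0,w)=1. \tag{8}$$

**Lemma A.1.** There are a set $\mathcal F\subset\mathcal Z$ of $O(M^2)$ points, containing $0$ and every $s^a$, and $K=O(M^2)$ lines $\Lambda_1,\dots,\Lambda_K\subset\mathcal Z$, each through at least two points of $\mathcal F$, with the following property. If $\Gamma:\mathcal F\to\mathbb R$ agrees with an affine function on each $\Lambda_k\cap\mathcal F$, then there are numbers $\Gamma_1,\dots,\Gamma_N$ such that

$$\Gamma(s^a)=\Gamma(0)+\sum_i(u_i^Te_a)\,\Gamma_i\qquad\text{for all }a. \tag{9}$$

*Proof.* Let $\mathcal B$ be a basis of $\mathcal N$. Starting from $0$ and the $e_a$, enlarge a finite subset of $\mathbb R^M$ by repeatedly adding a point on a line through two existing points, and record each line used. From existing points $c$ and $c'$, the point $c+\tau c'$ is reached in at most three steps: form $\tau c'$, take its midpoint with $c$, and double the result. Thus $O(M^2)$ steps produce a set $\mathcal F_0\supseteq\mathcal B$.

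A function on $\mathcal F_0$ that is affine along the recorded lines is the restriction of an affine function on $\mathbb R^M$. Indeed, by induction over the steps, it agrees with its affine interpolant at $0$ and the $e_a$.

Let $\mathcal F$ consist of the points $s^a$ and the two sets $\Psi(\mathcal F_0,\pm1)$. As lines, take:

- the images of the recorded lines under the injective linear maps $\Psi(\cdot,1)$ and $\Psi(\cdot,-1)$;
- the lines $\Psi(c,\mathbb R)$, for $c=e_a$ and for $c\in\mathcal B$.

All of these lie in $\mathcal Z$. For $\Gamma$ as in the statement, the first family shows that

$$\bar\Gamma(c)=\tfrac12\left[\Gamma(\Psi(c,1))+\Gamma(\Psi(c,-1))\right],\qquad c\in\mathcal F_0,$$

extends to an affine function on $\mathbb R^M$. The second family gives $\bar\Gamma(e_a)=\Gamma(s^a)$. For $c\in\mathcal B$ we have $\Psi(c,0)=0$, so it also gives $\bar\Gamma(c)=\Gamma(0)=\bar\Gamma(0)$.

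The linear part of $\bar\Gamma$ therefore vanishes on $\mathcal N$ and has the form $\sum_i\Gamma_iu_i^Tc$. Evaluation at $e_a$ proves (9). ∎

### A.3 Transfer to the Plane

Choose a linear functional $\mu$ that is injective on $\mathcal F$. It is nonconstant on each $\Lambda_k$, so $\Lambda_k$ has an affine parameterization $\psi_k$ with $\mu(\psi_k(\tau))=\tau$.

Form a grid in $\mathbb R^2$ with a column $\{y_1=\mu(s)\}$ for each $s\in\mathcal F$ and a row $\{y_2=k\}$ for each $k=1,\dots,K$. Call the node $(\mu(s),k)$ *incident* if $s\in\Lambda_k$. In that case $\psi_k(\mu(s))=s$.

Through each non-incident node, draw a line that is neither horizontal nor vertical and meets no other node. Let $h(y)$ be the product of affine equations of these lines. Among the nodes, $h$ vanishes exactly at the non-incident ones. Its restriction to any row or column is a nonzero polynomial with only real roots.

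Prescribe the following vector polynomials on row $k$ and on column $s$, respectively:

$$\Phi_k(y_1)=h(y_1,k)\,\psi_k(y_1),\qquad\Phi^s(y_2)=h(\mu(s),y_2)\,s.$$

They agree at incident nodes, and both vanish at the other nodes. Let $l_k(y_2)$ and $l^s(y_1)$ be the Lagrange polynomials for the row and column positions. Then

$$\Phi(y)=\sum_k\Phi_k(y_1)l_k(y_2)+\sum_s\Phi^s(y_2)l^s(y_1)-\sum_{k,s}\Phi_k(\mu(s))\,l^s(y_1)l_k(y_2)$$

has the prescribed restriction on every row and column. The test polynomial is

$$b_P(y,w)=h^4B(\Phi/h,w)=h^4+h^2\beta(\Phi,w)+\sum_jr_j(\Phi)^2.$$

Clearing denominators in (7) shows that $b_P$ is SOS at each vertex, and hence at every $w\in P$. It is nonconstant in $w$ by (8). The grid has $O(M^4)$ nodes, so $\deg b_P=O(M^4)=O(N^8)$. This proves part 1 of Theorem 3.3.

### A.4 Recovery of Barycentric Coordinates

Suppose that $b_P=\langle G^TG,\hat{\mathcal A}\rangle$ for a polynomial matrix $G(y)$. Since $\hat{\mathcal A}(\xi^0)\succ0$, there is a constant $C_1$ with $\|G(y)\|^2\le C_1b_P(y,w^0)$ for all $y$.

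At grid points with $h\ne0$, the point $\Phi/h$ lies in $\mathcal Z$, where $B=1+\beta$. At these points, for a constant $C_2$,

$$\|G/h^2\|^2\le C_2\left(1+\|\Phi/h\|^2\right). \tag{10}$$

On a row or column, $G/h^2$ is a univariate rational function whose possible poles are all real. The right side of (10) is locally bounded, so $G/h^2$ is a polynomial on that line. There are two cases.

- On column $s$ we have $\Phi/h=s$. By (10), $G/h^2$ is a constant matrix, which we call $\Gamma(s)$.
- On row $k$ we have $\Phi/h=\psi_k(y_1)$. By (10), $G/h^2$ is affine in $y_1$.

At incident nodes $h\ne0$, so the row and column values agree. Each entry of $\Gamma$ therefore satisfies the hypothesis of Lemma A.1, and there are constant matrices $\Gamma_i$ with

$$\Gamma(s^{(\ell,\chi)})=\Gamma(0)+\sum_i\chi_i\sqrt{\varphi_\ell(w^i)}\ \Gamma_i.$$

On column $s$ the certificate reads $B(s,w)=\langle\Gamma(s)^T\Gamma(s),\hat{\mathcal A}\rangle$. Apply this identity at $s=s^{(\ell,\chi)}$, average over $\chi\in\mathcal E$, and subtract the identity at $s=0$. By (6) and (8),

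$$\varphi_\ell(w)=\sum_i\varphi_\ell(w^i)\,\theta_i(w,\lambda),\qquad\text{where }\theta_i=\langle\Gamma_i^T\Gamma_i,\hat{\mathcal A}\rangle.$$

The $\theta_i$ are affine and nonnegative on $\mathcal S$. Since the $\varphi_\ell$ span the affine functions of $w$, these identities give (4). This proves part 2 of Theorem 3.3. ∎

## Appendix B. The Peak Estimation Problem

This appendix proves Theorem 5.1.

### B.1 The System

Take $b_W$ from Theorem 3.3 with $P=W$, and choose an integer $e$ with $2e\ge\deg b_W$. Put $\bar x=(x_1,x_2,x_3)$ and

$$b(\bar x,w)=x_3^{2e}\,b_W(x_1/x_3,\,x_2/x_3,\,w).$$

This polynomial is homogeneous in $\bar x$ and is SOS for each $w\in W$. Choose $R$ larger than its maximum on $\{\|\bar x\|\le2\}\times W$. The dynamics and cost are

$$\dot{\bar x}=0,\qquad\dot x_4=-b(\bar x,w),\qquad p(x)=x_4.$$

The domain $Y$ is defined by the polynomials $t(1-t)$, $4-\|\bar x\|^2$ and $R^2-x_4^2$. The initial set $X_0$ is defined by $1-\|\bar x\|^2$, $x_4$ and $-x_4$.

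Trajectories from $X_0$ remain in $X$, and $x_4$ is nonincreasing from $0$. The peak value is thus $0$, and every feasible $\gamma$ in (5) is nonnegative. For $d\ge e$, the choice $v=x_4$, $\gamma=0$ is feasible with $\mathcal C_d=\mathcal V_d(W)$. This proves part 1.

### B.2 Attainment

Suppose that (5) with $\mathcal C_d=\mathcal R_d(\mathcal A)$ has value $0$, and take feasible pairs $(v_k,\gamma_k)$ with $\gamma_k\to0$. Each $v_k$ is nonincreasing along trajectories. Hence $-R\le v_k\le\gamma_k$ on

$$\{(t,\bar x,-t\,b(\bar x,w))\mid0\le t\le1,\ \|\bar x\|\le1,\ w\in W\}.$$

This set has nonempty interior because $b$ is nonconstant in $w$. The coefficients of the $v_k$ are therefore bounded. By Lemma 2.2, a subsequential limit $v$ satisfies

$$v-x_4\in\Sigma_d[Y],\qquad-\mathcal L_fv\in\mathcal R_d(\mathcal A),\qquad v(0,\cdot)\le0\ \text{ on }X_0.$$

### B.3 Extraction of a Certificate

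Write, with SOS polynomials $\sigma_j$,

$$v-x_4=\sigma_0+t(1-t)\sigma_1+(4-\|\bar x\|^2)\sigma_2+(R^2-x_4^2)\sigma_3.$$

The left side is nonpositive when $t=x_4=0$ and $\|\bar x\|\le1$. It follows that $\sigma_0$, $\sigma_2$ and $\sigma_3$ vanish there, and hence on the whole subspace $t=x_4=0$. Being nonnegative, they also have zero gradient on that subspace. There we obtain $\partial_tv=\sigma_1$ and $\partial_{x_4}v=1$, so

$$-\mathcal L_fv\,\big|_{t=x_4=0}=b(\bar x,w)-\sigma_1(0,\bar x,0).$$

Restrict the certificate of $-\mathcal L_fv$ to this subspace and add $\sigma_1(0,\bar x,0)$. This shows that $b\in\mathcal R_d(\mathcal A)$ for the domain $\{4-\|\bar x\|^2\ge0\}$. By homogeneity, the same holds for every $b(\bar x/\eta,w)$.

Lemma 3.4 now gives a global certificate for $b$, and setting $x_3=1$ gives one for $b_W$. By Theorem 3.3, $\mathcal A$ is barycentric over $W$, which proves part 2. The final assertion of Theorem 5.1 follows from Theorems 3.2 and 4.1. ∎
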